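\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal shared real poles for uniform-in-time\\ approximation of the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast $\exp(-tz)$ can be approximated, uniformly for $z\ge0$ and $t$ in a fixed positive interval with endpoint ratio $\tau>1$, by rational functions that share $n$ arbitrary real poles. As $n\to\infty$, the best error has the exact order $n^{-1/2}e^{-nR^*(\tau)}$, where $R^*(\tau)$ is the value of an extremal problem for Green potentials. This order is attained with a number of distinct poles that does not depend on~$n$. The single concentrated pole of G\"uttel and Shao [arXiv:2511.21858] has the optimal geometric rate among all real poles if and only if $\tau\le\tau_*$, for a threshold $10\le\tau_*<18$. We also prove that $\pi^2/(2\log\tau+16)\le R^*(\tau)\le\pi^2/(2\log\tau)$, whereas the exponent for a single pole decays like $\tau^{-1/4}$.
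\end{abstract}

\section{Introduction}

Many computations require the vectors $\exp(-tA)\bm b$ for a large symmetric positive semidefinite matrix $A$ and all times $t$ in an interval $T=[t_{\min},t_{\max}]$, where $0<t_{\min}<t_{\max}$. Examples are transient electromagnetic modeling \cite{BEG,BG} and exponential integration \cite{HO}. If $\exp(-tz)$ is replaced by rational functions whose poles are the same for every $t$, then one set of shifted linear systems serves the whole interval. If these poles are negative, the systems are real and positive definite, and each distinct pole costs one Cholesky factorization.

For a list $\bm\sigma=(\sigma_1,\dots,\sigma_d)$ of negative numbers, with repetitions allowed, let
\[
 \rho^t(\bm\sigma)=\inf_{p\in\mathcal P_d}\ \sup_{z\ge0}\Big|\frac{p(z)}{(z-\sigma_1)\cdots(z-\sigma_d)}-\exp(-tz)\Big|,
 \qquad \rho^T(\bm\sigma)=\sup_{t\in T}\rho^t(\bm\sigma),
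\]
where $\mathcal P_d$ is the space of polynomials of degree at most $d$. By the spectral theorem, the \emph{time-uniform error} $\rho^T(\bm\sigma)$ bounds the attainable 2-norm error for all such matrices $A$ and all unit vectors $\bm b$. Our subject is
\[
 \rho_n^T=\inf\{\rho^T(\bm\sigma):\bm\sigma\in(-\infty,0)^n\}.
\]
Poles in $[0,\infty)$ are of no use, so this is the best error for $n$ shared real poles. It depends on $T$ only through $\tau=t_{\max}/t_{\min}$.

Let us recall what is known. For a single time point, Borwein \cite{Bor} proved a conjecture of Kaufman and Taylor \cite{KT}: the best real poles all coincide. Andersson \cite{And} found the rate $\tilde H(q)$ of an $n$-fold pole at $-nq$ for $t=1$, and showed that its smallest value is $\sqrt2-1$. Xue and Zhang \cite{XZ} recently sharpened this to the order $n^{-1/2}\tilde H(q)^n$ for $q<3\sqrt3/2$. For a time interval, G\"uttel and Shao \cite[Theorem~2.2]{GS1} showed that the rate of an $n$-fold pole is $G(q)=\max_{t\in T}\tilde H(qt)$, and they characterized its minimizer $\widehat q$. The optimal choice of non-concentrated real poles was left open there.

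Several other choices are in use. Druskin, Knizhnerman and Zaslavsky \cite{DKZ} derive real poles from a Zolotarev problem, which requires a bounded positive spectral interval. B\"orner, Ernst and G\"uttel \cite{BEG} numerically optimize a few cyclically repeated real poles. In \cite{GS2}, G\"uttel and Shao treat a weighted single-pole problem and give an algorithm that places distinct Zolotarev poles in a numerically optimized interval. Complex shared poles, which we do not consider, can be obtained from contour quadrature \cite{LPS} or rational fitting \cite{RKFIT}. To our knowledge, the rate of $\rho_n^T$ has not been determined for any $\tau>1$.

In this paper we extend the theorem of \cite{GS1} from one concentrated pole to all choices of real poles. We find the rate of every limiting pole distribution (Theorem~\ref{thm:rate}) and then optimize over distributions. Our main result, Theorem~\ref{thm:main}, states that for fixed $\tau>1$,
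\[
 \rho_n^T\asymp n^{-1/2}e^{-nR^*(\tau)}\qquad(n\to\infty),
\]
with $R^*(\tau)$ defined in \eqref{eq:Rstar}, and that \emph{every optimal distribution has finite support}. A fixed number of factorizations therefore gives the best possible error up to a constant factor, however high the accuracy. Poles that fill an interval with a limiting density never give the optimal rate.

We then study the dependence on $\tau$. The rate $G(\widehat q)$ is optimal among all real poles exactly when $\tau\le\tau_*$, where $10\le\tau_*<18$ (Theorem~\ref{thm:threshold}). As $\tau\to\infty$, the asymptotic number of linear solves per digit of accuracy grows like $\tau^{1/4}$ for one pole. For optimal poles it grows like $\log\tau$, and we find the sharp constant (Theorem~\ref{thm:long}). For $\tau>\tau_*$ our description of $R^*(\tau)$ is variational, and we have no closed form.

Section~\ref{sec:rate} treats prescribed poles, Section~\ref{sec:opt} optimizes them, and Section~\ref{sec:tau} concerns the time ratio. Section~\ref{sec:num} gives explicit two-pole examples, and Section~\ref{sec:concl} lists the remaining questions.

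\section{Convergence rate for prescribed real poles}\label{sec:rate}

The case of one repeated pole is classical.

\begin{theorem}[Andersson \cite{And}]\label{thm:and}
Let $q>0$, and let $\bm\sigma_n$ consist of $n$ copies of $-nq$. Then
\[
 \lim_{n\to\infty}\rho^1(\bm\sigma_n)^{1/n}=\tilde H(q):=\Big|\frac{\tilde q-1}{\tilde q+1}\Big|\exp(q\Re\tilde q^{\,2}),
\]
where $\tilde q$ is the root of $q(z^3-z)+1=0$ in the closed upper half-plane with the smallest positive real part.
\end{theorem}

For general poles we use a potential with an external field, a tool familiar from the free-pole problem \cite{GR}. Substitute $z=-ns^2$ and $\sigma_j=-na_j^2$ with $a_j>0$. The half-line $z\ge0$ corresponds to the imaginary $s$-axis. We call $\mu_n=n^{-1}\sum_j\delta_{a_j}$ the \emph{pole measure} of the list. All measures below are finite positive measures on $(0,\infty)$, with mass $\|\mu\|$. Convergence of measures means weak-$*$ convergence against $C_0(0,\infty)$, so mass may escape to $0$ or $\infty$. The set $\mathcal M=\{\mu:\|\mu\|\le1\}$ is sequentially compact.

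For $s=u+iv$ with $u>0$, define
\[
 g(s,a)=\log\Big|\frac{s+a}{s-a}\Big|,\qquad U_\mu(s)=\int g(s,a)\,d\mu(a),\qquad
 \Phi_{\mu,t}(s)=U_\mu(s)-t\Re s^2,
\]
and
\begin{equation}\label{eq:R}
 W_{\mu,t}(u)=\min_{v\ge0}\Phi_{\mu,t}(u+iv),\qquad R_\mu(t)=\sup_{u>0}W_{\mu,t}(u).
\end{equation}
The function $\Phi_{\mu,t}$ is even in $v$, superharmonic, and harmonic off $\supp\mu$. The exponent $R_\mu(t)$ is nonnegative and nondecreasing in $\mu$. If $c>0$ and $\mu^c$ is the image of $\mu$ under $a\mapsto\sqrt c\,a$, then
\begin{equation}\label{eq:scale}
 R_{c\mu}(t)=cR_\mu(t/c),\qquad R_{\mu^c}(t)=R_\mu(ct).
\end{equation}

We will often use the coordinates $m=2u$ and $y=|s|^2$, and the abbreviations
\[
 D=a^2+y,\qquad \vartheta=\tanh g=\frac{ma}{D},\qquad S=\frac{\vartheta}{1-\vartheta^2}=\frac{\sinh 2g}2,\qquad
 I_0=\int S\,d\mu,\qquad I_1=\int\frac SD\,d\mu .
\]
Then $\Re s^2=m^2/2-y$, and off $\supp\mu$ we have
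\begin{equation}\label{eq:deriv}
 m\,\partial_m\Phi=I_0-tm^2,\qquad \partial_y\Phi=t-I_1,\qquad
 \frac SD=\frac{ma}{D^2-m^2a^2}=\frac{ma}{|a^2-s^2|^2}.
\end{equation}
Since $S/D$ decreases with $y$, for $\mu\ne0$ the function $\Phi$ is \emph{strictly convex in $v^2$ on every vertical line}. This is the main property of real poles that we exploit. Note also that $g\le\artanh(u/|s|)\le u/|v|$. The choices $v=(u/t)^{1/3}$ and $v=u/2$ therefore give
\begin{equation}\label{eq:Wbound}
 W_{\mu,t}(u)\le(1+\|\mu\|)(tu^2)^{1/3},\qquad W_{\mu,t}(u)\le2\|\mu\|-\tfrac34tu^2 .
\end{equation}

\begin{lemma}\label{lem:saddle}
The function $R_\mu(t)$ is jointly continuous in $\mu$ and $t>0$. For $\mu\ne0$ it is positive, and the following statements hold.
\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:R} is attained at a unique $v$, which is continuous in $(\mu,t,u)$. The supremum is attained at a unique $u$. The resulting \emph{saddle} $s_\mu(t)=u+iv$ is continuous in $(\mu,t)$.
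\item[(b)] $R_\mu'(t)=-\Re s_\mu(t)^2$.
\item[(c)] If $s_\mu(t)\notin\supp\mu$, then it is a critical point of $\Phi_{\mu,t}$, and at this point
\begin{equation}\label{eq:crit}
 I_0=\tfrac12m^2(t+I_1),\qquad I_1\le t,\qquad I_1=t\ \text{ if } v>0.
\end{equation}
Conversely, a critical point with $v>0$ equals $s_\mu(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $M>0$, the function $\min(g(s,\cdot),M)$ lies in $C_0(0,\infty)$ and depends continuously on $s$. Hence $\Phi$ is jointly lower semicontinuous in $(\mu,t,s)$, and continuous where $v\ne0$. By \eqref{eq:Wbound} and $\Phi\ge t(v^2-u^2)$, the minimizers $v$ exist and are locally bounded, so $W$ is jointly lower semicontinuous. Monotone convergence as $v\downarrow0$ gives $W=\inf_{v>0}\Phi$, so $W$ is also upper semicontinuous. Continuity of $R$ follows from \eqref{eq:Wbound} and $R\ge0$.

Let $\mu\ne0$. As $g\ge\vartheta$, there is $c>0$ with $U_\mu\ge cu$ for $u,v\le1$. For $v\ge1$ we have $\Phi\ge t(1-u^2)$. Thus $W(u)>0$ for small $u$, and by \eqref{eq:Wbound} the supremum is attained.

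(a) Strict convexity in $v^2$ makes the minimizer $v(u)$ unique. Let $\ell$ be the affine function that agrees with $W$ at $u_1<u_2$. The superharmonic function $\Phi(s)-\ell(\Re s)$ is nonnegative on the boundary of the strip $u_1<\Re s<u_2$ and tends to $+\infty$ at infinity in the strip. By the minimum principle it is positive inside. Hence $W$ is strictly concave and its maximizer is unique. Limits of minimizers are minimizers, and likewise for maximizers, so uniqueness implies continuity.

(b) This is the envelope argument of \cite{Dan}. Let $s'$ minimize $\Phi_{\mu,t'}$ on the upper half of the vertical line through $s_\mu(t)$. Then
\[
 R_\mu(t')\ge\Phi_{\mu,t'}(s')\ge R_\mu(t)-(t'-t)\Re s'^2,
\]
and $s'\to s_\mu(t)$ as $t'\to t$. Exchanging $t$ and $t'$ gives the opposite estimate.

(c) At $s=s_\mu(t)$ we have $\partial_v\Phi=0$ and $\partial_y\Phi\ge0$. As $u'\to u$ from either side,
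\[
 0\ge W(u')-W(u)\ge\Phi(u'+iv(u'))-\Phi(u+iv(u'))=(u'-u)(\partial_u\Phi(s)+o(1)).
\]
So $\partial_u\Phi(s)=0$, and \eqref{eq:deriv} yields \eqref{eq:crit}. Conversely, a critical point with $v>0$ minimizes $\Phi$ on its vertical line by convexity. Then $W(u')\le\Phi(u'+iv)=W(u)+o(u'-u)$, so $u$ maximizes the concave function $W$.
\end{proof}

We next relate $R_\mu$ to the error. The upper bound uses the classical device of splitting a Cauchy integral with a Blaschke product. For one repeated pole, integration along the line through two conjugate saddles appears in \cite{XZ}. The next two statements also hold along subsequences, with the same proofs.

\begin{lemma}\label{lem:error}
Let $\bm\sigma_n$ be lists of $O(n)$ negative poles with pole measures $\mu_n$.
\begin{enumerate}
\item[(a)] For all $t,u>0$, $\displaystyle\rho^t(\bm\sigma_n)\le\frac1{\pi u}\int_{\mathbb R}e^{-n\Phi_{\mu_n,t}(u+iv)}\,dv$.
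\item[(b)] If $\mu_n\to\mu\ne0$, $t_n\to t>0$, and $s_\mu(t)$ is not real, then $\rho^{t_n}(\bm\sigma_n)\asymp n^{-1/2}e^{-nR_{\mu_n}(t_n)}$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $f(s)=e^{nts^2}$ and $B(s)=\prod_j(a_j-s)/(a_j+s)$. Then $|fB|=e^{-n\Phi_{\mu_n,t}}$ in the right half-plane, $B(-s)=1/B(s)$, and $|B|=1$ on $i\mathbb R$. The integral
\[
 C(s)=\frac1{2\pi i}\int_{\Re w=u}\frac{f(w)B(w)}{w-s}\,dw,\qquad u>\max(0,\Re s),
\]
does not depend on $u$. It defines an entire function that is bounded on each half-plane $\Re s\le c$. Moving the line to $\Re w=1$ shows that $C-fB$ is bounded for $\Re s\ge2$. Consider
\[
 r(s)=f(s)-C(s)/B(s)-C(-s)B(s).
\]
This function is even, and $r(s)\prod_j(a_j^2-s^2)$ is entire. It is bounded as $s\to\infty$ in $0\le\Re s\le2$ and in $\Re s\ge2$. It is therefore an admissible rational function of $z=-ns^2$. On $i\mathbb R$ we have $|f-r|\le|C(s)|+|C(-s)|$, which proves (a).

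(b) Use $t_n$ in $f$, and write $\Phi_n=\Phi_{\mu_n,t_n}$ and $s_n=u_n+iv_n=s_{\mu_n}(t_n)$. Then $s_n\to s_0:=s_\mu(t)$. In a fixed disc about $s_0$, the harmonic functions $\Phi_n$ converge to $\Phi=\Phi_{\mu,t}$ with all derivatives, and $\partial_v^2\Phi=4v^2\partial_y^2\Phi>0$ at $s_0$. Hence there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:gauss}
 \Phi_n(u_n+iv)\ge R_{\mu_n}(t_n)+c(|v|-v_n)^2 .
\end{equation}
Taylor's formula gives this for $|v|$ near $v_n$, and convexity in $v^2$ extends it to all $v$ with a smaller $c$. Together with (a), it proves the upper bound.

For the lower bound let $h(s)=(s-\overline{s_0})/(s+1)^3$. If $r$ is any admissible approximant, written in the variable $s$, then $rB$ is bounded and analytic for $\Re s\ge0$. So $\int_{i\mathbb R}rBh\,ds=0$, and shifting the contour gives
\begin{equation}\label{eq:dual}
 \rho^{t_n}(\bm\sigma_n)\int_{\mathbb R}|h(iv)|\,dv\ge\Big|\int_{\mathbb R}(fBh)(u_n+iv)\,dv\Big| .
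\end{equation}
Since $s_n$ is a critical point, $(fB)(s_n+ix/\sqrt n)/(fB)(s_n)\to e^{-\omega x^2}$ for real $x$, where $\Re\omega=\frac12\partial_v^2\Phi(s_0)>0$. By \eqref{eq:gauss} and dominated convergence,
\[
 \frac{\sqrt n}{(fB)(s_n)}\int_0^\infty(fBh)(u_n+iv)\,dv\longrightarrow h(s_0)\sqrt{\pi/\omega}\ne0 .
\]
The same expression with the integral over $v<0$ tends to zero, because $h(\overline{s_0})=0$. As $|(fB)(s_n)|=e^{-nR_{\mu_n}(t_n)}$, the claim follows from \eqref{eq:dual}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\bm\sigma_n\in(-\infty,0)^n$ have pole measures $\mu_n\to\mu$, and let $t_n\to t>0$. Then $\rho^{t_n}(\bm\sigma_n)^{1/n}\to e^{-R_\mu(t)}$. Consequently,
\[
 \lim_{n\to\infty}\rho^T(\bm\sigma_n)^{1/n}=\exp\Big(-\min_{t\in T}R_\mu(t)\Big).
\]
\end{theorem}

\begin{proof}
For fixed $u>0$, Lemma~\ref{lem:error}(a) gives
\[
 \rho^{t_n}(\bm\sigma_n)\le\frac1{\pi u}\,e^{-(n-1)W_{\mu_n,t_n}(u)}\int_{\mathbb R}e^{t_n(u^2-v^2)}\,dv .
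\]
Since $W$ is continuous and $u$ is arbitrary, the upper limit of the $n$th roots is at most $e^{-R_\mu(t)}$.

For the lower limit, append $\lfloor\varepsilon n\rfloor$ poles so that the pole measures converge to $\mu+\varepsilon\nu$, where $d\nu=e^{-a}da$. This cannot increase the error. For the new limit, \eqref{eq:deriv} shows that $I_1\to\infty$ as $v\downarrow0$ on every vertical line, so its saddle is not real. By Lemma~\ref{lem:error}(b), the lower limit is at least $e^{-R_{\mu+\varepsilon\nu}(t)}$. Now let $\varepsilon\to0$. Since the sequence $t_n$ was arbitrary, the convergence is uniform on $T$.
\end{proof}

\section{Optimal shared real poles}\label{sec:opt}

Theorem~\ref{thm:rate} leads to the extremal problem
\begin{equation}\label{eq:Rstar}
 R^*(\tau)=\max_{\mu\in\mathcal M}\ \min_{t\in T}R_\mu(t).
\end{equation}
The maximum exists and is positive by Lemma~\ref{lem:saddle}, and it depends only on $\tau$ by \eqref{eq:scale}. We call the maximizers \emph{optimal measures}. To describe them, we first count the local minima of $R_\mu$. Let $V_\mu(y)=U_\mu(\sqrt y\,e^{i\pi/4})$.

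\begin{lemma}\label{lem:count}
Let $\mu$ be supported on exactly $k\ge1$ points. At most $k-1$ values $y>0$ satisfy $V_\mu'(y)=0\le V_\mu''(y)$. If $R_\mu'(t)=0$ and $R_\mu\ge R_\mu(t)$ in a one-sided neighborhood of $t$, then $s_\mu(t)=\sqrt y\,e^{i\pi/4}$ and $R_\mu(t)=V_\mu(y)$ for one of these values. Different $t$ give different $y$.
\end{lemma}

\begin{proof}
For $\mu=\sum_jw_j\delta_{a_j}$ we have
\[
 V_\mu'(y)=\frac1{\sqrt{2y}}\sum_{j=1}^kw_j\frac{a_j(a_j^2-y)}{a_j^4+y^2}.
\]
This function is positive near $0$ and has at most $2k-1$ positive zeros. List them in increasing order, with multiplicity. At a simple zero in an odd position, $V_\mu''<0$. Each zero with $V_\mu''\ge0$ thus occupies an even position, and there are at most $k-1$ of these.

If $R_\mu'(t)=0$, then $\zeta(t):=s_\mu(t)^2=iy$ for some $y>0$ by Lemma~\ref{lem:saddle}(b). Regard $U_\mu$ as a harmonic function of $\zeta=s^2$, and let $F=2\partial_\zeta U_\mu$. By Lemma~\ref{lem:saddle}(c), $F(\zeta(t'))=t'$ for $t'$ near $t$. In particular, $y$ determines $t$, and $V_\mu'(y)=0$. We have $F'(iy)\ne0$ because $\partial_v^2\Phi>0$ at the saddle. Hence $0\le R_\mu''(t)=-\Re(1/F'(iy))$, and so $V_\mu''(y)=-\Re F'(iy)\ge0$.
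\end{proof}

The next lemma deduces discreteness from the analyticity of a first variation. This idea is known from Smith's work on channel capacity \cite{Smi}.

\begin{lemma}\label{lem:kkt}
Let $\tau>1$ and let $\mu$ be optimal. Then $\mu$ is a probability measure supported on a finite number $k$ of points. The set $E=\{t\in T:R_\mu(t)=R^*(\tau)\}$ has $k$ or $k+1$ elements $t_i$, including both endpoints of $T$, and none of the saddles $s_i=s_\mu(t_i)$ is real. There are numbers $\lambda_i\ge0$, positive at both endpoints, such that
\[
 K(a)=\sum_i\lambda_i\,g(s_i,a)
\]
attains its maximum over $a>0$ at every point of $\supp\mu$.
\end{lemma}

\begin{proof}
At a point of $E$ in the interior of $T$ we have $R_\mu'=0$. The saddle is then $\sqrt y\,e^{i\pi/4}$ with $V_\mu'(y)=0$, and it determines $t$ by \eqref{eq:crit}. These values $y$ lie in a compact subset of $(0,\infty)$. The function $V_\mu$ is real analytic and positive, and it tends to zero at infinity. Hence $E$ is finite.

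We claim that no $\nu\in\mathcal M$ satisfies $U_\nu(s_i)>U_\mu(s_i)$ for all $i$. Put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$ and choose $t_\varepsilon\in T$ with $R_{\mu_\varepsilon}(t_\varepsilon)\le R^*$. Let $w_\varepsilon$ minimize $\Phi_{\mu_\varepsilon,t_\varepsilon}$ on the upper half of the vertical line through $s_\mu(t_\varepsilon)$. Then
\[
 R^*\ge\Phi_{\mu_\varepsilon,t_\varepsilon}(w_\varepsilon)\ge(1-\varepsilon)R^*+\varepsilon\,\Phi_{\nu,t_\varepsilon}(w_\varepsilon).
\]
By Lemma~\ref{lem:saddle}, along some sequence $\varepsilon\to0$ we have $t_\varepsilon\to t_i\in E$ and $w_\varepsilon\to s_i$. Lower semicontinuity gives $\Phi_{\nu,t_i}(s_i)\le R^*=\Phi_{\mu,t_i}(s_i)$, which proves the claim.

Consider the vectors $(U_\nu(s_i))_i$, where $\nu\in\mathcal M$ has finite support avoiding the $s_i$. They form a convex set that misses the open orthant above $(U_\mu(s_i))_i$. A separating hyperplane provides $\lambda_i\ge0$, not all zero, such that
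\[
 K(a)\le\int K\,d\mu<\infty\qquad\text{for all } a>0,\ a\notin\{s_i\}.
\]
In particular $K$ is bounded, so $\lambda_i=0$ whenever $s_i$ is real. Thus $K$ is positive and real analytic on $(0,\infty)$, and it tends to zero at both ends. It has only finitely many global maxima. The inequality forces $\mu$ to have mass one and to be supported on them.

Let $N$ be the number of positive $\lambda_i$. The derivative
\[
 K'(a)=\sum_i\lambda_i\frac{m_i(y_i-a^2)}{|a^2-s_i^2|^2}
\]
has a numerator of degree $2N-1$ in $a^2$. By Rolle's theorem it has at least $2k-1$ positive zeros, so $N\ge k$. Lemma~\ref{lem:count} now shows that $\lambda_iR_\mu'(t_i)\ne0$ for some $i$. On the other hand, $a\,\partial_ag=S(2y/D-1)$, and \eqref{eq:crit} gives
\[
 0=\int aK'(a)\,d\mu(a)=\sum_i\lambda_it_i(2y_i-m_i^2)=2\sum_i\lambda_it_iR_\mu'(t_i).
\]
At least two terms of this sum are nonzero, and only endpoints can contribute. So both endpoints lie in $E$ with $\lambda_i>0$, and their saddles are not real. The other saddles lie on the ray $\arg s=\pi/4$, and there are at most $k-1$ of them by Lemma~\ref{lem:count}.
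\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $T=[t_{\min},t_{\max}]$ with $0<t_{\min}<t_{\max}$. Every optimal measure has the form $\mu=\sum_{j=1}^kw_j\delta_{a_j}$ with $k<\infty$, $w_j>0$ and $\sum_jw_j=1$. Fix one, and let $\bm\sigma_n^*$ consist of the poles $-na_j^2$ with multiplicities $n_j$, where $\sum_jn_j=n$ and $|n_j-nw_j|\le1$. There are constants $c,C>0$ such that, for all large $n$,
\[
 c\,n^{-1/2}e^{-nR^*(\tau)}\le\rho_n^T\le\rho^T(\bm\sigma_n^*)\le C\,n^{-1/2}e^{-nR^*(\tau)} .
\]
Moreover, lists $\bm\sigma_n\in(-\infty,0)^n$ satisfy $\rho^T(\bm\sigma_n)^{1/n}\to e^{-R^*(\tau)}$ if and only if every limit point of their pole measures is optimal.
\end{theorem}

\begin{proof}
The first assertion is part of Lemma~\ref{lem:kkt}. The last follows from Theorem~\ref{thm:rate} and the compactness of $\mathcal M$.

Suppose that the lower bound fails. Along a subsequence there are then lists $\bm\sigma_n$, with pole measures $\nu_n$, such that $\sqrt n\,e^{nR^*}\rho^T(\bm\sigma_n)\to0$. Choose $t_n\in T$ with $R_{\nu_n}(t_n)\le R^*$. We may assume that $\nu_n\to\nu$ and $t_n\to t$. By Theorem~\ref{thm:rate}, $\nu$ is optimal, and by continuity $R_\nu(t)=R^*$. So $s_\nu(t)$ is not real, by Lemma~\ref{lem:kkt}. Lemma~\ref{lem:error}(b) gives $\rho^{t_n}(\bm\sigma_n)\ge c\,n^{-1/2}e^{-nR^*}$, a contradiction.

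Suppose that the upper bound fails. Then $\sqrt n\,e^{nR^*}\rho^{t_n}(\bm\sigma_n^*)\to\infty$ along a subsequence, with $t_n\in T$ and $t_n\to t$. Theorem~\ref{thm:rate} forces $R_\mu(t)=R^*$, so $s_\mu(t)$ is not real. The pole measures satisfy $\mu_n\ge(1-O(1/n))\mu$. Since $R_\mu$ is continuously differentiable, \eqref{eq:scale} gives $R_{\mu_n}(t_n)\ge R^*-O(1/n)$. This contradicts Lemma~\ref{lem:error}(b).
\end{proof}

\section{Dependence on the time ratio}\label{sec:tau}

\subsection{Optimality of a single concentrated pole}

Write $L=R_{\delta_1}$, so that $L=-\log\tilde H$ by Theorems~\ref{thm:and} and~\ref{thm:rate}. For $\mu=\delta_1$ and $v>0$, the equations \eqref{eq:crit} give
\begin{equation}\label{eq:single}
 y=m^2-1,\qquad t=\frac1{m(m^2-1)},\qquad L(t)=\artanh\frac1m+\frac{m^2-2}{2m(m^2-1)},\qquad m^2>\frac43 .
\end{equation}
Up to the sign of $m$, this is the parametrization used in \cite{GS1}. The saddle is non-real exactly when $t<3\sqrt3/2$. The function $L$ increases strictly up to $t=1/\sqrt2$, where $m^2=2$, then decreases strictly, and it tends to zero at both ends; see Lemma~\ref{lem:saddle}(b) and \cite[Theorem~2.3]{GS1}. The best exponent for one pole is therefore
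\[
 R_1(\tau):=-\log G(\widehat q)=L(q_1)=L(q_2),\qquad q_1<1/\sqrt2<q_2=\tau q_1 .
\]
The function $R_1$ is continuous, and the interval $J_\tau=[q_1,q_2]$ grows strictly at both ends as $\tau$ increases.

The following lemma compares other measures with a single pole. Let
\[
 \varphi(U)=\tfrac14\sinh2U-\tanh U .
\]
This function is strictly convex on $[0,\infty)$, and $\varphi(0)=0$.

\begin{lemma}\label{lem:ineq}
Let $\mu$ be a finitely supported probability measure, and let $s=s_\mu(t)$, $U=U_\mu(s)$ and $X=t\Re s^2=U-R_\mu(t)$. Then
\[
 yI_1\le\int\vartheta\,d\mu\qquad\text{and}\qquad X\ge\varphi(U).
\]
The second inequality is strict if $\mu$ is not a point mass. It is an equality if $\mu=\delta_1$ and $t<3\sqrt3/2$.
\end{lemma}

\begin{proof}
Since $U$ is finite, $s\notin\supp\mu$ and \eqref{eq:crit} applies. From $\vartheta=S(1-\vartheta^2)$ and $a^2=D-y$ we obtain the identity
\[
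 \vartheta-\frac{yS}D=\Big(1-\frac y{m^2}\Big)S\Big(1-\frac{m^2}D\Big)+\frac y{m^2}\,S\Big(1-\frac{m^2}D\Big)^2 .
\]
By \eqref{eq:crit}, the first term on the right has the integral $\frac12(m^2-y)(t-I_1)$. This is zero if $v>0$. It is nonnegative if $v=0$, since then $m^2=4y$. The integral of the second term is nonnegative, and positive unless $\mu$ is a point mass. This proves the first inequality. In both cases \eqref{eq:crit} also gives $X=\frac12I_0-yI_1$. By Jensen's inequality,
\[
 X\ge\int(\tfrac12S-\vartheta)\,d\mu=\int\varphi(g)\,d\mu\ge\varphi(U).
\]
In the case \eqref{eq:single} we have $D=m^2$, and equality holds throughout.
\end{proof}

\begin{theorem}\label{thm:threshold}
There is a number $\tau_*$ with $10\le\tau_*<18$ such that $R^*(\tau)=R_1(\tau)$ for $1<\tau\le\tau_*$, and $R^*(\tau)>R_1(\tau)$ for $\tau>\tau_*$. For $1<\tau<\tau_*$, the only optimal measure is the point mass corresponding to the pole $-n\widehat q$.
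\end{theorem}

\begin{proof}
\emph{Step 1: if $R^*(\tau')=R_1(\tau')$ and $1<\tau<\tau'$, then every optimal measure for $\tau$ is a point mass.}
As $\delta_1$ is optimal for $J_{\tau'}$, Lemma~\ref{lem:kkt} shows that $J_{\tau'}\subset(0,3\sqrt3/2)$. Suppose that $\mu$ is optimal for $J_\tau$ and is not a point mass. Consider a point $t\in J_{\tau'}$ with $R_\mu(t)=L(t)$, and take $m$ from \eqref{eq:single}. By Lemma~\ref{lem:ineq}, the concave function $U\mapsto U-L(t)-\varphi(U)$ vanishes at $U_0=\artanh(1/m)$ and is positive at $U_\mu(s_\mu(t))$. Its derivative at $U_0$ is
\[
 \tfrac32-\cosh^2U_0+\cosh^{-2}U_0,
\]
which has the sign of $m^2-2$. Hence $U_\mu(s_\mu(t))-U_0=t\,(L'(t)-R_\mu'(t))$ has the sign of $1/\sqrt2-t$.

Thus $R_\mu-L$ has a positive derivative at each of its zeros in $J_{\tau'}$ to the right of $1/\sqrt2$, and a negative derivative at each zero to the left. It is nonnegative at the endpoints of $J_\tau$, so $R_\mu>L\ge R_1(\tau')$ on $J_{\tau'}\setminus J_\tau$. On $J_\tau$ we have $R_\mu\ge R_1(\tau)>R_1(\tau')$. This contradicts $R^*(\tau')=R_1(\tau')$.

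\emph{Step 2: $R^*(\tau)>R_1(\tau)$ for $\tau\ge17.7$.}
Let a dot denote $a\,\partial_a$. For non-real $s$, put $\xi=y/a^2$ and $\gamma=\Re s^2/y$. Then $\dot g$ has the sign of $\xi-1$, and $\ddot g<0$ when $\xi=1$. Otherwise
\begin{equation}\label{eq:kappa}
 \frac{\ddot g}{\dot g}=\kappa(\xi,\gamma):=\frac{1+\xi}{1-\xi}-\frac{2(1-\xi^2)}{1-2\gamma\xi+\xi^2}
 =\frac{1+\xi}{1-\xi}\cdot\frac{(4-2\gamma)\xi-1-\xi^2}{1-2\gamma\xi+\xi^2}.
\end{equation}
For $a=1$ and the saddle \eqref{eq:single}, this becomes $\kappa=1-2/(m^2-1)-2/(m^2-2)$. It increases with $m^2$ on either side of $2$, and it equals $-1/6$ at both $m^2=5$ and $m^2=10/7$. We need the following rounded values of \eqref{eq:single}:
\begin{equation}\label{eq:values}
\begin{array}{c|ccccc}
 m^2&5&4&1.48&10/7&1.425\\ \hline
 t&0.11180&0.16667&1.7125&1.9522&1.9711\\
 L(t)&0.64892&0.71597&0.71769&0.65216&0.64675
\end{array}
\end{equation}
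The outermost times have a ratio below $17.7$, so $J_\tau$ extends beyond one of them. Hence $R_1(\tau)$ is smaller than the values of $L$ at $m^2=5$ and $m^2=10/7$. If $\delta_1$ were optimal for $J_\tau$, then Lemma~\ref{lem:kkt} would apply with $E=\{q_1,q_2\}$, $m_1^2>5$ and $4/3<m_2^2<10/7$. From $\dot K(1)=0$ we would get $\ddot K(1)=\lambda_1\dot g(s_1,1)(\kappa_1-\kappa_2)>0$, which is impossible at a maximum.

\emph{Step 3: for $\tau=10$, every optimal measure $\mu$ is a point mass.}
The second and third columns of \eqref{eq:values} show that $R:=R^*(10)\ge0.7159$. Fix $t\in E$, whose saddle is not real. Use the notation of Lemma~\ref{lem:ineq}, and put $Y=ty$, so that $X=\gamma Y$ and $U=R+X$. That lemma gives $Y\le\int\vartheta\,d\mu\le\min(1,U)$. By \eqref{eq:crit}, Jensen's inequality, and three tangent lines of $\frac14\sinh2U$ with intercepts rounded down,
\[
 X+Y=\tfrac12I_0\ge\tfrac14\sinh2U\ge\max\{U-0.226,\ 1.6\,U-0.705,\ 2.8\,(U-0.713)\}.
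\]
Substituting $U=R+X$ yields
\begin{equation}\label{eq:apriori}
 0.48\le Y\le1,\qquad (1-\tfrac35\gamma)Y\ge0.615\,R,\qquad \gamma\le\tfrac59 .
\end{equation}
We also claim that
\begin{equation}\label{eq:apriori2}
 R\ge1.246\,Y\qquad\text{if }\gamma\le0.
\end{equation}
For $\gamma\le-1/2$ this follows from $R=U+|\gamma|Y$ and $U\ge Y$. For $-1/2\le\gamma\le0$, write $g=S\chi(\vartheta^2)$ with $\chi(x)=1-\sum_{l\ge1}2x^l/(4l^2-1)$. We have $\chi(1/2)>0.623$, $\chi'\le-2/3$ and $\vartheta^2\le m^2/(4y)=(1-|\gamma|)/2$. Since $I_0=2(1-|\gamma|)Y$,
\[
 R/Y\ge2(1-|\gamma|)(0.623+|\gamma|/3)+|\gamma|\ge1.246+|\gamma|\,(0.42-\tfrac23|\gamma|)\ge1.246 .
\]

Next we need two bounds for $\kappa$:
\begin{align}
 \kappa(\xi,\gamma)+2&>\tfrac{50}7(1-\tfrac35\gamma)\,\xi&&(0<\xi<1,\ \ 0\le\gamma\le\tfrac59),\label{eq:k1}\\
 \kappa(\xi,\gamma)+2&<\tfrac6{11}\,\xi&&(\xi>1,\ \ \gamma\le0).\label{eq:k2}
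\end{align}
For $\xi<1$ the function $\kappa$ is concave in $\gamma$, and for $\xi>1$ it increases with $\gamma$. So it suffices to check \eqref{eq:k1} at $\gamma=0$ and $\gamma=5/9$, and \eqref{eq:k2} at $\gamma=0$. Multiply the three differences by $70(1-\xi)(1+\xi^2)$, $21(1-\xi)(9-10\xi+9\xi^2)$ and $99(\xi-1)(1+\xi^2)$, respectively. The results are
\begin{align*}
 &(11\xi-4)^2(4\xi^2-3\xi+4)+16\xi^4+5\xi^3+(38\xi^2-30\xi+6),\\
 &(3\xi-1)^2(100\xi^2-208\xi+188)+5\xi^3+(15\xi^2-5\xi+1),\\
 &(3\xi-10)^2(6\xi^2+\xi+1)+5\xi-1 .
\end{align*}
They are positive in the stated ranges, because each quadratic in parentheses has a negative discriminant.

Now fix $a>0$, and consider $t_i,t_j\in E$ with $y_i<a^2<y_j$. We show that the corresponding values of \eqref{eq:kappa} satisfy $\kappa_i>\kappa_j$. If $\gamma_i\ge0\ge\gamma_j$, then \eqref{eq:apriori} and \eqref{eq:apriori2} give
\[
 \frac{y_j}{(1-\frac35\gamma_i)y_i}\le\frac{10}{1.246\cdot0.615}<\frac{275}{21}=\frac{50}7\cdot\frac{11}6,
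\]
and the assertion follows from \eqref{eq:k1} and \eqref{eq:k2}. Otherwise $R_\mu'(t_i)>0$ or $R_\mu'(t_j)<0$, which means that $t_i=t_{\min}$ or $t_j=t_{\max}$. Then $y_j/y_i\le Y_j/Y_i\le1/0.48$. Both $\xi_i$ and $\xi_j$ thus satisfy $\xi+1/\xi<2.6<4-2\gamma$, and \eqref{eq:kappa} gives $\kappa_i>0>\kappa_j$.

We can therefore choose $\kappa_0$ below all $\kappa_i$ with $y_i<a^2$ and above all $\kappa_j$ with $y_j>a^2$. Then $\ddot g-\kappa_0\dot g<0$ at $a$ for every saddle, so $\ddot K(a)<\kappa_0\dot K(a)$. It follows that $\ddot K<0$ at every critical point of $K$. Hence $K$ has only one critical point, and $\mu$ is a point mass by Lemma~\ref{lem:kkt}.

\emph{Step 4.} Let $\tau_*=\sup\{\tau:R^*(\tau)=R_1(\tau)\}$. Steps 2 and 3 give $10\le\tau_*\le17.7$. Step 1 and the uniqueness of $\widehat q$ settle the case $\tau<\tau_*$. Finally, $R^*(\tau_*)\le R^*(\tau)=R_1(\tau)\to R_1(\tau_*)$ as $\tau\uparrow\tau_*$.
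\end{proof}

\subsection{Long time intervals}

Theorem~\ref{thm:and} and \eqref{eq:single} give $L(t)\sim\frac32t^{1/3}$ as $t\to0$ and $L(t)\sim1/t$ as $t\to\infty$. Balancing the two yields $R_1(\tau)\sim(27/(8\tau))^{1/4}$. The optimal exponent decays much more slowly.

\begin{theorem}\label{thm:long}
For every $\tau>1$,
\[
 \frac{\pi^2}{2\log\tau+16}\le R^*(\tau)\le\frac{\pi^2}{2\log\tau}.
\]
As $\tau\to\infty$, every optimal measure has at least $(\frac14-o(1))\log\tau/\log\log\tau$ atoms.
\end{theorem}

\begin{proof}
With $c=u/|s|$ and $\beta=\log(a/|s|)$, we have $g=\artanh(c/\cosh\beta)$. Differentiation with respect to $c$ shows that
\begin{equation}\label{eq:int}
 \int_{\mathbb R}\artanh(c/\cosh\beta)\,d\beta=\pi\arcsin c .
\end{equation}

For the lower bound, put $a_-^2=\pi/(4t_{\max})$ and $a_+^2=(2+\pi)\pi/(4t_{\min})$, and let
\[
 \nu=\frac{da}a\Big|_{[a_-,a_+]}+\frac\pi2(\delta_{a_-}+\delta_{a_+}),\qquad \|\nu\|=\tfrac12\log((2+\pi)\tau)+\pi .
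\]
For $\beta\ge\beta_0\ge0$, convexity of $\artanh$ gives $g(\beta)\le g(\beta_0)\cosh\beta_0/\cosh\beta$. Hence
\[
 \int_{\beta_0}^\infty g\,d\beta\le g(\beta_0)\cosh\beta_0\,\arcsin(1/\cosh\beta_0)\le\frac\pi2\,g(\beta_0).
\]
If $a_-\le|s|\le a_+$, the two atoms thus dominate the omitted tails of $da/a$, and \eqref{eq:int} gives $U_\nu(s)\ge\pi\arcsin(u/|s|)$.

Given $t\in T$, choose $u$ with $tu^2=\pi/4$, and let $s=u(1+ix)$ with $x\ge0$. If $x^2\le1+\pi$, then $a_-\le|s|\le a_+$, and
\[
 \Phi_{\nu,t}(s)\ge\pi\arccot x+\tfrac\pi4(x^2-1)\ge\pi^2/4,
\]
since the middle expression is smallest at $x=1$. If $x^2>1+\pi$, then $\Phi_{\nu,t}(s)\ge\frac\pi4(x^2-1)>\pi^2/4$. So $R_\nu\ge\pi^2/4$ on $T$, and \eqref{eq:scale} gives $R^*(\tau)\ge\pi^2/(4\|\nu\|)$. It remains to note that $2\log(2+\pi)+4\pi<16$.

For the upper bound, let $\mu$ be optimal, $R=R^*(\tau)$ and $u(t)=\Re s_\mu(t)$. For $t\in T$ we have $U_\mu((1+i)u(t))\ge W_{\mu,t}(u(t))\ge R$. Also $R^3/8\le tu(t)^2\le8/3$ by \eqref{eq:Wbound}. As $u(t)$ is continuous, $U_\mu\ge R$ on a segment of the ray $\arg s=\pi/4$ whose logarithmic length is at least
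\[
 \Lambda=\tfrac12\log(3\tau R^3/64).
\]
By the lower bound, $\Lambda\ge(\frac12-o(1))\log\tau$. By \eqref{eq:int}, the integral of $U_\mu$ over the ray with respect to $d\log|s|$ is $\pi^2/4$. Thus $R\Lambda\le\pi^2/4$, and
\begin{equation}\label{eq:limsup}
 \limsup_{\tau\to\infty}R^*(\tau)\log\tau\le\pi^2/2 .
\end{equation}
Now fix $\tau$, and add optimal measures for $l$ adjacent intervals of ratio $\tau$. The sum has mass $l$, so monotonicity in $\mu$ and \eqref{eq:scale} give $R^*(\tau)\le l\,R^*(\tau^l)$. Letting $l\to\infty$ and using \eqref{eq:limsup} proves the upper bound.

Finally, $g\le2e^{-|\beta|}$ on the ray. At each point of the segment, $|s|$ is therefore within logarithmic distance $\log(2/R)$ of an atom. With $k$ atoms we get $2k\log(2/R)\ge\Lambda$, which proves the last claim.
\end{proof}

\section{Numerical evaluation and examples}\label{sec:num}

Best approximants need not be computed in order to use these poles. Let the orthonormal columns of $Q$ span the rational Krylov space of all vectors $p(A)\prod_j(A-\sigma_jI)^{-1}\bm b$ with $p\in\mathcal P_n$. The rational Arnoldi approximation $Q\exp(-tQ^{\mathsf T}AQ)Q^{\mathsf T}\bm b$ has an error of at most $2\rho^t(\bm\sigma)\|\bm b\|_2$; see \cite{Gut}. With the poles of Theorem~\ref{thm:main}, this takes $k$ factorizations and $n$ solves.

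Two poles already give a large gain on the longer intervals studied in \cite{GS1}, and this can be certified by a few evaluations of elementary functions. Take $\mu=\frac12(\delta_1+\delta_c)$. For any pair $(m,y)$ with $y>m^2/4$, set $t=I_1$. By \eqref{eq:deriv}, the corresponding point minimizes $\Phi_{\mu,t}$ on its vertical line, so the value of $\Phi_{\mu,t}$ there is a lower bound for $R_\mu(t)$. Two such pairs give bounds at the ends of a time interval. Since $V_\mu(y)=V_\mu(c^2/y)$, Lemma~\ref{lem:count} shows that an interior minimum of $R_\mu$ can only have the value $V_\mu(c)=\artanh(\sqrt{2c}/(1+c))$.

Table~\ref{tab} lists three such certificates. In each, the ratio of the two times exceeds $\tau$, and the smallest of the three exponents bounds $R^*(\tau)$ from below. These measures are not claimed to be optimal. Even so, for $\tau=10^4$ the second factorization more than halves the asymptotic number of solves.

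\begin{table}[ht]
\centering
\caption{Two poles $-n$ and $-nc^2$ of equal multiplicity, compared with the best single pole. The rates $G(\widehat q)$ are from \cite{GS1}.}\label{tab}
\medskip
\begin{tabular}{cccccccc}
 $\tau$&$c$&$(m,y)$&$t$&$\Phi_{\mu,t}$&$V_\mu(c)$&two-pole rate&$G(\widehat q)$\\ \hline
 $10^2$&$6$&$(9,\,56)$&$6.287\times10^{-3}$&$0.514$&$0.542$&$<0.60$&$0.65$\\
 &&$(1.4,\,0.75)$&$0.6382$&$0.519$&&&\\[2pt]
 $10^3$&$11$&$(20,\,317)$&$8.661\times10^{-4}$&$0.409$&$0.413$&$<0.67$&$0.79$\\
 &&$(1.3,\,0.56)$&$0.8746$&$0.409$&&&\\[2pt]
 $10^4$&$20$&$(47,\,1920)$&$1.108\times10^{-4}$&$0.318$&$0.311$&$<0.74$&$0.87$\\
 &&$(1.2,\,0.405)$&$1.1236$&$0.312$&&&
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have found the exact order of the best time-uniform error for shared real poles on a fixed time interval. The concentration known for a single time point persists asymptotically: the optimal poles gather at one point when $\tau<\tau_*$, and at finitely many points for every $\tau$.

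Three questions remain open. We have located $\tau_*$ only between $10$ and $17.7$. We do not know whether the optimal measure is unique for $\tau\ge\tau_*$. We also have only a lower bound for the growth of its number of atoms with $\tau$.

\end{document}
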